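# Model-Free Learning of Mixtures of Choice Models with Quasi-Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a random utility model (RUM) over $n$ items from top choices on adaptively selected slates. The goal is to predict the choice distribution of every slate within error $\epsilon$. A single multinomial logit model can be learned with nearly linearly many queries, but for mixtures of many general choice models the available guarantee is $2^{\tilde O(\sqrt n)}$. We propose a model-free algorithm that is correct on every RUM. Its number of queries is polynomial in the approximate dimension of the choice indicators under the unknown model. For a mixture of $k$ models with independent utilities, it uses $\mathrm{poly}(k)\,(n/\epsilon)^{O(\log(n/\epsilon))}$ queries, with no separation or boundedness assumption. We prove a matching lower bound when $k$ and $1/\epsilon$ are $n^{\Theta(1)}$, so the query complexity in this regime is $n^{\Theta(\log n)}$. In particular, RUMs cannot be learned with $\mathrm{poly}(n,1/\epsilon)$ adaptive queries. The same algorithm uses quasi-polynomially many queries on mixtures of nested logit models and of Markov chain choice models with polynomial walk length.

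## 1 Introduction

A random utility model describes a population by a distribution over rankings of $n$ items. A user who is shown a subset of the items, called a *slate*, selects the one she ranks highest. The learner sees this choice and nothing else. A predictor that is accurate on all slates gives a near-optimal assortment for every price vector and every family of constraints. There are exponentially many slates, so most of them can never be queried.

The problem is well understood for the multinomial logit (MNL) model, where $\Theta(n\epsilon^{-2}\log n)$ adaptive queries are necessary and sufficient (Chierichetti et al., 2026). Populations, however, are usually modeled as mixtures of many classes (McFadden and Train, 2000), and a class may follow a probit, nested logit, or Markov chain model. Methods that recover the parameters of a mixture need few classes or well-separated classes. They also give no warning when the assumed family is wrong.

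Without such conditions, the best published guarantee that we know of is the one for general RUMs. It queries all slates of size about $\sqrt n$ and costs $2^{\tilde O(\sqrt n)}$ queries (Chierichetti et al., 2024). As we show in Section 2.3, no method that fixes its slates in advance does much better, even for $O(\sqrt n)$ classes with independent utilities. This leaves the following question.

*How many adaptive queries are needed to learn an arbitrary mixture of standard choice models on all slates?*

We show that the answer is quasi-polynomial. Our contributions are the following.

- We propose **CertRUM**, an algorithm whose only inputs are the accuracy and the confidence. It stops when it has certified its prediction on every slate. On each RUM, its query complexity is polynomial in a quantity that we call the *choice dimension* (Theorem 1).
- We bound the choice dimension of independent-utility, nested logit, random-coefficient logit, and hidden Markov models, and of every model sampled by constant-depth circuits (Theorem 2). Mixing $k$ models multiplies the bound by at most $k$.
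- We prove a lower bound for each individual RUM, and a lower bound for mixtures (Theorem 3). For $k,1/\epsilon=n^{\Theta(1)}$, mixtures of $k$ independent-utility models have query complexity $n^{\Theta(\log n)}$.

These are bounds on queries. Certifying one slate takes time polynomial in the query bound, but certifying all slates uses an exhaustive search. Appendix E discusses this and the other limitations.

### 1.1 Related Work

For general RUMs, Chierichetti et al. (2018a) show that exact reconstruction requires exponentially many queries, and they treat models supported on few rankings. Chierichetti et al. (2024) prove that slates of size $\Theta(\sqrt n)$ are necessary and sufficient for constant error. We are not aware of an earlier superpolynomial lower bound for adaptive learners with unrestricted slates at inverse-polynomial accuracy.

Among structured families, Chierichetti et al. (2018b) learn uniform mixtures of two MNL models, and Oh and Shah (2014) learn larger MNL mixtures under nondegeneracy conditions. Gupta and Hsu (2017) identify a single Markov chain choice model (Blanchet et al., 2016) from assortments of sizes two and three. None of these results covers mixtures of many arbitrary components.

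Our analysis borrows from several areas. Extending a table of prefixes until it is closed is the basis of automata learning (Angluin, 1987; Beimel et al., 2000). Bazzi (2009) and Razborov (2009) turn $L^2$ approximations of subformulas into bounds that hold under every distribution with the right moments, and our certificate is a variant of this idea. The bound on the number of rounds is a determinant argument of the kind used for reduced bases (Binev et al., 2011) and for bandits (Abbasi-Yadkori et al., 2011; Vakili et al., 2021). The lower bound adapts statistical query arguments (Blum et al., 1994; Szörényi, 2009) and uses the known correlation between conjunctions and parities (Klivans and Sherstov, 2010). Gupta et al. (2011) relate the estimation of all conjunctions to agnostic learning when arbitrary statistical queries are allowed. Our learner sees only top choices, and it must find a good approximating subspace without knowing the distribution.

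## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$, where $n\ge2$, and let $\epsilon,\delta\in(0,1)$. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. For random variables, $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\mathbb E[f^2]$. The operator $f\otimes f$ maps $g$ to $\langle f,g\rangle f$, and $\|f\|_{A}^2=\langle f,Af\rangle$. Logarithms are natural unless a base is shown.

### 2.2 Problem Formulation

A RUM is a distribution $\mu$ over rankings $\pi$ of $[n]$. A query is a nonempty slate $S\subseteq[n]$. Its answer is the top item of $S$ in a fresh ranking $\pi\sim\mu$, and $p(i\mid S)$ is the probability that this item is $i$. A predictor $\hat p$ is *$\epsilon$-accurate* if
$$\sum_{i\in S}|\hat p(i\mid S)-p(i\mid S)|\le\epsilon\qquad\text{for every slate } S .$$
A learner *succeeds on $\mu$ with $Q$ queries* if, with probability at least $3/4$, it stops within $Q$ queries and returns an $\epsilon$-accurate predictor. It is *sound on $\mu$* if it returns an inaccurate predictor with probability at most $1/4$.

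Let $x_{ij}(\pi)=1$ if $i=j$ or $i$ is ranked above $j$, and let $x_{ij}(\pi)=0$ otherwise. For $B\subseteq[n]$, define the *choice indicator* $f_{i,B}=\prod_{j\in B}x_{ij}$. Then
$$\mathbb E f_{i,B}=p(i\mid B\cup\{i\}),\qquad f_{i,B}\,f_{i,C}=f_{i,B\cup C}. \tag{1}$$

**Definition 1 (Choice dimension).** $D_\mu(\eta)$ is the smallest dimension of a subspace of $L^2(\mu)$ that lies within distance $\eta$ of every choice indicator. $D^{(1)}_\mu(\eta)$ is defined in the same way with the $L^1(\mu)$ distance.

The learner is given neither this subspace nor its dimension. We will bound $D_\mu$ for the following families. Utilities induce a ranking in decreasing order, with ties broken by index.

**Definition 2 (Model families).**

1. An *$h$-sparse factor model* has utilities $u_j=v_j+\sum_a\Gamma_{ja}\zeta_a$. The factors $\zeta_a$ are independent with arbitrary laws, and each row of $\Gamma$ has at most $h$ nonzero entries. The case $h=1$ contains all *independent-utility models*, including MNL and Thurstone models. Nested logit models of depth $h$ are also included (Cardell, 1997).
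2. A *logit model with $r$ random coefficients* has utilities $u_j=v_j+z_j^\top\theta+\gamma_j$. The vector $\theta\in\mathbb R^r$ has an arbitrary law, and the $\gamma_j$ are standard Gumbel variables independent of each other and of $\theta$. The learner does not know the $z_j$.
3. An *$(m,L)$-hidden Markov model* runs a Markov chain $X_0,\dots,X_L$ on $m$ states, each labeled by an item or left blank. Items are ranked by first appearance, and unseen items follow in index order.
4. An *$(M,h)$-circuit model* computes the ranking from $M$ fair bits, where each $x_{ij}$ has an unbounded fan-in AND/OR circuit of size $M$ and depth $h$ over the bits and their negations.

A *Markov chain choice model* is the special case of the third family in which the states are the items, the no-purchase item is absorbing, and the chain runs until absorption.

### 2.3 Non-Adaptive Queries vs. Adaptive Queries

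We first show that small slates and non-adaptive designs remain exponentially costly on simple mixtures. The construction uses approximate degree, as does the slate-size lower bound of Chierichetti et al. (2024).

**Proposition 1.** *Let $n=2b+1$ with $b\ge16$, let $d=\lfloor\sqrt b/4\rfloor$, and let $\epsilon\le1/4$. Suppose that a learner succeeds with $Q$ queries on every mixture of $d+2$ independent-utility models. Then it must use slates of size greater than $d$. If it selects its slates before seeing any answer, then $Q\ge2^d$.*

A quasi-polynomial learner must therefore use the data to find a few informative large slates.

## 3 Algorithm and Main Results

### 3.1 CertRUM Algorithm

For a slate $S=\{j_1<\dots<j_s\}$, its *prefixes* are the sets $S_t=\{j_1,\dots,j_t\}$ for $0\le t\le s$.

> **Algorithm 1: CertRUM**
>
> **Inputs:** accuracy $\epsilon$, confidence $\delta$.
>
> **Initialize:** $\lambda=\big(\epsilon/(4n^2)\big)^2$ and the dictionary $\mathcal B=\{\emptyset\}$.
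>
> **For** round $\tau=1,2,\dots$:
>
> 1. Set $N=|\mathcal B|$ and $R_\tau=\lceil 2N^2\lambda^{-2}\log(4n^2N^2\tau^2/\delta)\rceil$.
> 2. Make $R_\tau$ fresh queries to each slate $B\cup C\cup\{i,j\}$, for $B,C\in\mathcal B$ and $i,j\in[n]$.
> 3. Look for a slate $S$ and an item $i\in S$ with $U(i,S)>10n\lambda$, where $U$ is defined in (3).
> 4. If there is none, return the predictor (4). Otherwise, add all prefixes of $S$ to $\mathcal B$.

**Estimation of Inner Products.** By (1), the inner product of two choice indicators of the same item is itself a choice probability. The learner can thus measure distances in $L^2(\mu)$ without seeing a ranking. Define the $N\times N$ matrices
$$K^{ij}_{B,C}=p(i\mid B\cup C\cup\{i,j\}),$$
and let $\hat K^{ij}$ hold the empirical frequencies from the current round. For $\alpha\in\mathbb R^{\mathcal B}$, write $g_{i,\alpha}=\sum_{B\in\mathcal B}\alpha_Bf_{i,B}$. Then
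$$\|x_{ij}g_{i,\alpha}-g_{i,\beta}\|^2=\alpha^\top K^{ij}\alpha-2\alpha^\top K^{ij}\beta+\beta^\top K^{ii}\beta. \tag{2}$$
The regularized estimate of this quantity is
$$c_{ij}(\alpha,\beta)=\alpha^\top \hat K^{ij}\alpha-2\alpha^\top \hat K^{ij}\beta+\beta^\top \hat K^{ii}\beta+2\lambda\big(\|\alpha\|_2^2+\|\beta\|_2^2\big).$$

**Certificate for a Slate.** The indicator $f_{i,S}$ is obtained from the constant $1$ by multiplying successively by $x_{ij_1},\dots,x_{ij_s}$. We try to follow this sequence inside the span of the dictionary. Let $\alpha_0$ be the unit vector at $S_0$, and define
$$U(i,S)=\min_{\alpha_1,\dots,\alpha_s}\ \sum_{t=1}^s c_{ij_t}(\alpha_{t-1},\alpha_t). \tag{3}$$
With $\alpha_s$ taken from the minimizer, the prediction is
$$\hat p(i\mid S)=\sum_{B\in\mathcal B}\alpha_{s,B}\,\hat K^{ii}_{B,B}. \tag{4}$$
We say that $S$ *passes* if $U(i,S)\le10n\lambda$ for all $i\in S$.

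**Computation.** On the event of Lemma 1 below, (3) minimizes a strictly convex quadratic, which amounts to solving a linear system with at most $nN$ unknowns. The algorithm aborts if strict convexity fails. Only the search in step 3 is expensive.

The *online version* of CertRUM avoids this search. It receives an arbitrary sequence of slates and predicts with (4) whenever the current slate passes. When a slate fails, it adds the prefixes of that slate, starts a new round, and then predicts.

**Remark 1.** If a no-purchase item $o$ must belong to every slate, start from $\mathcal B=\{\{o\}\}$ and $S_0=\{o\}$, and add the other items of $S$ one at a time. Every queried slate then contains $o$, and the proofs are unchanged.

### 3.2 Query Bounds for CertRUM Algorithm

Our first result makes no assumption on the model.

**Theorem 1 (Query bound of CertRUM).** *Let $\mu$ be any RUM, and set $\eta=\epsilon/(16n^3)$ and $D=D_\mu(\eta)$. With probability at least $1-\delta$, CertRUM returns an $\epsilon$-accurate predictor after*
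$$O\Big(n^{19}\epsilon^{-4}D^5\,\log^5\frac n\epsilon\,\log\frac{nD}{\epsilon\delta}\Big)$$
*queries. With the same probability, the online version has error at most $\epsilon$ on every slate it receives, obeys the same bound on its total number of queries, and uses time polynomial in this bound per slate.*

**Theorem 2 (Choice dimension of standard models).** *There is an absolute constant $C$ such that, for all $\eta\in(0,1/2]$:*

| Model | Upper bound on $\log D_\mu(\eta)$ |
|---|---|
| $h$-sparse factor model | $Ch\log(nh/\eta)\log(1/\eta)$ |
| Logit model with $r$ random coefficients | $C\big(r+\log(1/\eta)\big)\log(n/\eta)$ |
| $(m,L)$-hidden Markov model, $L\ge2$ | $C\log L\,\log(mL)\log(L/\eta)$ |
| $(M,h)$-circuit model | $\big(C\log(nM/\eta)\big)^{h+2}$ |

*Moreover, if $\mu$ is within total variation distance $\eta^2/2$ of a mixture of $\mu_1,\dots,\mu_k$, then $D_\mu(\eta)\le\sum_{a=1}^kD_{\mu_a}(\eta/2)$.*

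**Corollary 1.** *Let $\Lambda=\log(n/\epsilon)$. On a mixture of $k$ models, with probability at least $1-\delta$, CertRUM returns an $\epsilon$-accurate predictor after $\mathrm{poly}(k)\,e^{O(G)}\log(2/\delta)$ queries, where*

- *$G=\Lambda^2$ for independent-utility models and nested logit models of bounded depth;*
- *$G=r\Lambda+\Lambda^2$ for logit models with $r$ random coefficients;*
- *$G=\Lambda^3$ for Markov chain choice models with expected walk length $\mathrm{poly}(n/\epsilon)$;*
- *$G=\Lambda^{O(1)}$ for circuit models of size $\mathrm{poly}(n/\epsilon)$ and bounded depth.*

**Theorem 3 (Lower bounds).**

*(a) If a learner is sound on every RUM and succeeds on $\mu$ with $Q$ queries, then $Q\ge\big(D^{(1)}_\mu(4\epsilon)-1\big)/n$.*

*(b) Let the integer $1\le d\le n-1$ satisfy $2^d\le k$ and $2^d<1/(4\epsilon)$. If a learner succeeds with $Q$ queries on every mixture of $k$ independent-utility models, then*
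$$Q\ge\frac1n\binom{n-1}{d}.$$
*The same holds for mixtures of $k$ Markov chain choice models whose walks have length at most $n$.*

**Discussion of Theorems 1–3.** Suppose that $k$ and $1/\epsilon$ are $n^{\Theta(1)}$. For mixtures of independent-utility models, Corollary 1 replaces $2^{\tilde O(\sqrt n)}$ by $n^{O(\log n)}$. Theorem 3(b) with $d=\Theta(\log n)$ shows that only the constant in the exponent can be improved, even by a learner that knows the family. It also rules out a $\mathrm{poly}(n,1/\epsilon)$-query learner for general RUMs.

The upper bounds do not depend on the mixture weights, the distances between classes, or the range of the utilities. The classes may come from different families. If the population belongs to none of the families, the algorithm may run longer, but its output is still accurate. The AND of $n$ bits has a uniform $\eta$-approximation of degree $O(\sqrt{n\log(1/\eta)})$ (Buhrman et al., 1999). Hence CertRUM also recovers the bound $2^{\tilde O(\sqrt n)}$ on every RUM at inverse-polynomial accuracy.

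### 3.3 Proof Sketch and Key Lemmas

Theorem 1 follows from four lemmas. The first compares the estimated costs with true distances.

**Lemma 1 (Concentration).** *With probability at least $1-\delta$, in every round, every entry of every $\hat K^{ij}-K^{ij}$ has absolute value at most $\lambda/(2N)$. On this event $\mathcal E$, for all $i,j,\alpha,\beta$,*
$$\lambda\big(\|\alpha\|_2^2+\|\beta\|_2^2\big)\ \le\ c_{ij}(\alpha,\beta)-\|x_{ij}g_{i,\alpha}-g_{i,\beta}\|^2\ \le\ 3\lambda\big(\|\alpha\|_2^2+\|\beta\|_2^2\big).$$

Multiplication by $x_{ij}$ is a contraction of $L^2(\mu)$. Errors along the prefixes of a slate therefore add up without being amplified, so a slate that passes is predicted well.

**Lemma 2 (Soundness).** *On $\mathcal E$, if $U(i,S)\le10n\lambda$, then $|\hat p(i\mid S)-p(i\mid S)|\le\epsilon/n$.*

Conversely, a slate fails only if one of its prefixes points in a new direction. Define the Gram operator $A_i=\lambda I+\sum_{B\in\mathcal B}f_{i,B}\otimes f_{i,B}$ on the finite-dimensional space $L^2(\mu)$.

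**Lemma 3 (Completeness).** *On $\mathcal E$, if $\max_{1\le t\le s}\|f_{i,S_t}\|_{A_i^{-1}}\le1$, then $U(i,S)\le10n\lambda$.*

Finally, all choice indicators lie near one subspace of dimension $D$, so new directions soon run out.

**Lemma 4 (Number of rounds).** *On $\mathcal E$, the dictionary is enlarged at most $4nD\log(8n^2/\lambda)$ times.*

For Theorem 2, we write the choice indicators as narrow conjunctions of independent hidden variables and apply Fourier concentration. The learner never needs to recover these variables. Full proofs are in the appendices.

## 4 Conclusion

We gave one algorithm that learns and certifies any random utility model from top choices, with a number of queries polynomial in its choice dimension. This makes arbitrary mixtures of the models considered here learnable with quasi-polynomially many queries. For mixtures of independent-utility models with $k,1/\epsilon=n^{\Theta(1)}$, the resulting bound $n^{\Theta(\log n)}$ is optimal.

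## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 2009.
- A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 2000.
- P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis*, 2011.
- E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.
- J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 2016.
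- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory*, 1997.
- F. Chierichetti, R. Kumar, and A. Tomkins. Discrete choice, permutations, and reconstruction. *SODA*, 2018a.
- F. Chierichetti, R. Kumar, and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018b.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
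- M. Göös, T. Pitassi, and T. Watson. The landscape of communication complexity classes. *Computational Complexity*, 2018.
- A. Gupta, M. Hardt, A. Roth, and J. Ullman. Privately releasing conjunctions and the statistical query barrier. *STOC*, 2011.
- A. Gupta and D. Hsu. Parameter identification in Markov chain choice models. arXiv:1706.00729, 2017.
- A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 2010.
- N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 1993.
- Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *Journal of Computer and System Sciences*, 1995.
- D. McFadden and K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.
- S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. *NeurIPS*, 2014.
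- A. Razborov. A simple proof of Bazzi's theorem. *ACM Transactions on Computation Theory*, 2009.
- B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. *ALT*, 2009.
- S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

## Appendix A. Proof of Proposition 1

We first show that no polynomial $P$ of degree at most $d$ satisfies $|P(q)-q^b|\le1/4$ on $[0,1]$. Such a polynomial would have $|P-1/2|\le3/4$, so $|P'|\le3d^2/2$ by Markov's inequality for polynomials. This gives the contradiction
$$\tfrac12-e^{-2}\le P(1)-P(1-2/b)\le 3d^2/b\le\tfrac3{16}.$$

By duality for best uniform approximation, there is a signed measure of total variation one on at most $d+2$ points that annihilates all polynomials of degree at most $d$ and integrates $q^b$ to more than $1/4$. Doubling its positive and negative parts gives probability measures $\nu_0$ and $\nu_1$. Their first $d$ moments agree, and their $b$-th moments differ by more than $1/2$.

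Split $[2b]$ into $b$ pairs, and let $H$ contain one item from each pair. For $\sigma\in\{0,1\}$, define $\mu_{H,\sigma}$ by drawing $q\sim\nu_\sigma$ and then drawing independent utilities as follows:

- $u_n=0$;
- $u_j=1+j$ for $j\in[2b]\setminus H$;
- for $j\in H$, $u_j$ is uniform on $[-1,0]$ with probability $q$, and uniform on $[0,1]$ otherwise.

This is a mixture of at most $d+2$ independent-utility models. Since $p(n\mid H\cup\{n\})=\mathbb Eq^b$, no predictor is $1/4$-accurate for both values of $\sigma$.

A slate that meets $[2b]\setminus H$ has a deterministic answer that does not depend on $\sigma$. A slate inside $H\cup\{n\}$ with at most $d$ items of $H$ has conditional choice probabilities that are polynomials in $q$ of degree at most $d$. Its answer distribution does not depend on $\sigma$ either. This proves the first claim.

Now draw $H$ and $\sigma$ uniformly. A fixed slate escapes both cases with probability at most $2^{-d-1}$. If no queried slate escapes, the learner is accurate with probability at most $1/2$. Hence $3/4\le\frac12+\frac12Q2^{-d-1}$, which gives $Q\ge2^d$. ∎

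## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 1

Given the past, the dictionary of round $\tau$ is fixed and the samples are fresh. By Hoeffding's inequality, a given entry deviates by more than $\lambda/(2N)$ with probability at most
$$2\exp\big(-R_\tau\lambda^2/(2N^2)\big)\le\frac{\delta}{2n^2N^2\tau^2}.$$
There are $n^2N^2$ entries in round $\tau$, and $\sum_\tau1/(2\tau^2)\le1$. Thus $\mathbb P(\mathcal E)\ge1-\delta$.

On $\mathcal E$, replacing $K$ by $\hat K$ changes the right side of (2) by at most
$$\frac{\lambda}{2N}\big(\|\alpha\|_1+\|\beta\|_1\big)^2\le\lambda\big(\|\alpha\|_2^2+\|\beta\|_2^2\big).$$
Adding the regularizer in $c_{ij}$ gives both inequalities. ∎

### B.2 Proof of Lemma 2

Let $\alpha_1,\dots,\alpha_s$ minimize (3). Write $g_t=g_{i,\alpha_t}$ and $e_t=x_{ij_t}g_{t-1}-g_t$. Lemma 1 gives
$$\sum_{t=1}^s\|e_t\|^2+\lambda\|\alpha_s\|_2^2\le10n\lambda. \tag{5}$$
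We have $g_0=f_{i,S_0}$ and
$$f_{i,S_t}-g_t=x_{ij_t}\big(f_{i,S_{t-1}}-g_{t-1}\big)+e_t. \tag{6}$$
Since $0\le x_{ij_t}\le1$, induction gives $\|f_{i,S}-g_s\|\le\sum_t\|e_t\|$. Also, $\mathbb Eg_s=\sum_B\alpha_{s,B}K^{ii}_{B,B}$, so
$$|\hat p(i\mid S)-\mathbb Eg_s|\le\frac{\lambda}{2N}\|\alpha_s\|_1\le\sqrt\lambda\,\|\alpha_s\|_2.$$
Recall that $p(i\mid S)=\mathbb Ef_{i,S}$. By Cauchy–Schwarz, (5), and $n\ge2$,
$$|\hat p(i\mid S)-p(i\mid S)|\le\sum_{t=1}^s\|e_t\|+\sqrt\lambda\|\alpha_s\|_2\le\sqrt{10n(n+1)\lambda}\le4n\sqrt\lambda=\frac\epsilon n .\qquad∎$$

### B.3 Proof of Lemma 3

For $t\ge1$, set $v_t=A_i^{-1}f_{i,S_t}$ and $\alpha_{t,B}=\langle f_{i,B},v_t\rangle$. Then $f_{i,S_t}-g_{i,\alpha_t}=\lambda v_t$, and therefore
$$\|f_{i,S_t}-g_{i,\alpha_t}\|^2+\lambda\|\alpha_t\|_2^2=\lambda\langle v_t,A_iv_t\rangle=\lambda\|f_{i,S_t}\|^2_{A_i^{-1}}\le\lambda.$$
Thus $\|f_{i,S_t}-g_{i,\alpha_t}\|\le\sqrt\lambda$ and $\|\alpha_t\|_2\le1$. Both bounds also hold for $t=0$.

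Identity (6) holds for any choice of the $\alpha_t$, and here it gives $\|e_t\|\le2\sqrt\lambda$. By Lemma 1, each term of (3) is at most $4\lambda+6\lambda$. There are at most $n$ terms. ∎

### B.4 Proof of Lemma 4

Let $\Phi=\sum_{i=1}^n\log\det(A_i/\lambda)$. This quantity is nonnegative, and it does not decrease when sets are added to $\mathcal B$.

Suppose that $U(i,S)>10n\lambda$. By Lemma 3, some prefix satisfies $\|f_{i,S_t}\|_{A_i^{-1}}>1$. This prefix is not in $\mathcal B$, because $A_i\succeq f\otimes f$ implies $\|f\|_{A_i^{-1}}\le1$. Adding it multiplies $\det A_i$ by $1+\|f_{i,S_t}\|^2_{A_i^{-1}}>2$. After $T\ge1$ enlargements, we therefore have
$$\Phi\ge T\log2,\qquad N\le1+nT\le2nT.$$

Let $W$ be a subspace attaining $D=D_\mu(\eta)$. We have $D\ge1$, since $f_{i,\emptyset}=1$. Take an orthonormal basis $(\phi_a)$ of $L^2(\mu)$ whose first $D$ elements span $W$. Fix $i$, and put $\sigma_a=\sum_{B\in\mathcal B}\langle\phi_a,f_{i,B}\rangle^2$. Then $\sum_{a\le D}\sigma_a\le N$ and $\sum_{a>D}\sigma_a\le N\eta^2$. Hadamard's inequality and concavity of the logarithm give
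$$\log\det(A_i/\lambda)\le\sum_a\log\Big(1+\frac{\sigma_a}\lambda\Big)\le D\log\Big(1+\frac N{D\lambda}\Big)+\frac{N\eta^2}\lambda .$$
Since $\eta^2=\lambda/(16n^2)$, summing over $i$ yields
$$T\log2\le nD\log\Big(1+\frac{2nT}{D\lambda}\Big)+\frac T8 .$$
Put $y=T/(nD)$ and $\rho=2n^2/\lambda$. As $\log2-1/8>1/2$,
$$y\le2\log(1+\rho y)\le2\log\big(4\rho(1+y/4)\big)\le2\log(4\rho)+y/2.$$
Hence $y\le4\log(4\rho)$. ∎

### B.5 Proof of Theorem 1

Work on $\mathcal E$. By Lemma 4, the algorithm stops after $O(nD\log(n/\epsilon))$ rounds, and $N=O(n^2D\log(n/\epsilon))$ throughout. Round $\tau$ uses at most $n^2N^2R_\tau$ queries, and $\lambda^{-2}=256n^8/\epsilon^4$. Multiplying these bounds gives the stated query complexity. When the algorithm stops, every slate passes, so Lemma 2 shows that the predictor is $\epsilon$-accurate.

Lemmas 1–4 do not depend on how failing slates are found, so they also apply to the online version. Once the prefixes of a slate have been added, that slate passes by Lemma 3. Each incoming slate thus causes at most one new round and at most $2n$ linear systems, each with at most $nN$ unknowns. ∎

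## Appendix C. Proof of Theorem 2

### C.1 Supporting Lemmas

**Lemma 5 (Stability of the choice dimension).**

*(a) Suppose that $\pi\sim\mu$ is defined on a larger probability space. If a $D$-dimensional space of random variables lies within $L^2$ distance $\eta$ of every $f_{i,B}(\pi)$, then $D_\mu(\eta)\le D$.*

*(b) If $\mu$ is a mixture of $\mu_1,\dots,\mu_k$, then $D_\mu(\eta)\le\sum_aD_{\mu_a}(\eta)$.*

*(c) If $\mu$ and $\mu'$ are within total variation distance $\eta^2/2$, then $D_\mu(\eta)\le D_{\mu'}(\eta/2)$.*

*Proof.* For (a), conditional expectation given $\pi$ is a linear contraction that fixes every choice indicator.

For (b), let $Z$ be the class of the user, and let $W_a$ be an optimal subspace for $\mu_a$. Apply (a) to the space of variables $\sum_a\mathbb 1\{Z=a\}g_a(\pi)$ with $g_a\in W_a$.

For (c), couple $\pi\sim\mu$ and $\pi'\sim\mu'$ so that $\mathbb P(\pi\ne\pi')\le\eta^2/2$. Apply (a) to the variables $\mathbb 1\{\pi=\pi'\}g(\pi')$, with $g$ in an optimal subspace for $\mu'$. The squared error is at most $\eta^2/4+\eta^2/2$. ∎

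Let $\xi_1,\dots,\xi_M$ be independent random variables, each taking at most $M$ values. A *$w$-conjunction* is a product of $\{0,1\}$-valued functions, each depending on at most $w$ of these variables. Let $W_d$ be the span of all functions of at most $d$ variables. It is spanned by products of $d$ indicators of the form $\mathbb 1\{\xi_v=z\}$, so $\dim W_d\le M^{2d}$.

**Lemma 6.** *There is an absolute constant $C_1$ such that, for $\eta\le1/2$, every $w$-conjunction lies within $L^2$ distance $\eta$ of $W_d$, where $d=\lceil C_1w\log(1/\eta)\rceil$.*

*Proof.* We reduce to the uniform cube by drawing two copies of each variable, a device also used by Blais et al. (2010). Let $f$ be a $w$-conjunction, and let $\xi^+,\xi^-$ be independent copies of $\xi$. Define
$$F(z)=f(\xi_1^{z_1},\dots,\xi_M^{z_M}),\qquad z\in\{\pm1\}^M.$$
For every outcome of $(\xi^+,\xi^-)$, the function $F$ has a CNF of width at most $w$. Put $u=c_0/(4w)$, with $c_0$ from Lemma 8. That lemma and Parseval's identity give
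$$\sum_{I\subseteq[M]}(1+2u)^{|I|}\hat F(I)^2\le1+\int_0^\infty2u\,e^{2ut}\cdot2e^{-4ut}\,dt=3. \tag{7}$$

For each variable, choose an orthonormal basis that contains the constant $1$, and expand $f$ in the product basis. Let $f_J$ be the sum of the terms whose nonconstant factors are indexed exactly by $J$. For a nonconstant basis function $\phi$ of $\xi_v$,
$$\phi(\xi_v^{z_v})=a_\phi+z_vb_\phi,\qquad a_\phi=\frac{\phi(\xi_v^+)+\phi(\xi_v^-)}2,\qquad b_\phi=\frac{\phi(\xi_v^+)-\phi(\xi_v^-)}2 .$$
For fixed $v$, the constant $1$ and all the variables $a_\phi,b_\phi$ are pairwise orthogonal, and $\mathbb Ea_\phi^2=\mathbb Eb_\phi^2=1/2$. Variables belonging to different $v$ are independent. Hence
$$\mathbb E\hat F(I)^2=\sum_{J\supseteq I}2^{-|J|}\|f_J\|^2 .$$
Taking expectations in (7) gives $\sum_J(1+u)^{|J|}\|f_J\|^2\le3$. The squared distance from $f$ to $W_d$ is therefore at most $3(1+u)^{-d}$, which is at most $\eta^2$ for a suitable $C_1$. ∎

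### C.2 Proof of Theorem 2

The statement about mixtures follows from Lemma 5(b) and (c). We treat the four families in turn.

**Sparse factor models.** At most $nh$ factors are used. Write $\zeta_a$ as a nondecreasing function of a uniform variable $\omega_a\in(0,1)$, with the $\omega_a$ independent. Divide $(0,1)$ into $q=\lceil2n^2h/\eta^2\rceil$ equal intervals, and round each $\omega_a$ to the midpoint of its interval.

Each comparison $x_{ij}$ depends on $w\le2h$ of the $\omega_a$. It is monotone in each of them, because $u_i-u_j$ is affine in the factors. After reflecting some coordinates, we may assume that it is nondecreasing. The $q^w$ grid cells lie on at most $wq^{w-1}$ diagonals parallel to $(1,\dots,1)$. A nondecreasing Boolean function is nonconstant on at most one cell of each diagonal. Rounding thus changes $x_{ij}$ with probability at most $2h/q$, and it changes the ranking with probability at most $n^2h/q\le\eta^2/2$.

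In the rounded model, every choice indicator is a $2h$-conjunction, with $M=q$. Lemmas 5 and 6 give $\log D_\mu(\eta)=O(h\log(1/\eta)\log q)$.

**Random-coefficient logit models.** Given $\theta$, the model is an MNL model. Let $b_{ij}(\theta)$ be its probability of choosing $i$ from $\{i,j\}$. Its choice probabilities are
$$p_\theta(i\mid S)=\Big(1+\sum_{j\in S\setminus\{i\}}(b_{ij}^{-1}-1)\Big)^{-1}.$$
Regard the right side as a function of free variables $b_{ij}\in(0,1]$. It is at most each $b_{ij}$, so its partial derivatives $p_\theta^2/b_{ij}^2$ lie in $[0,1]$.

Let $q=\lceil2n^3/\eta^2\rceil$, and partition $\mathbb R^r$ according to the values $\lfloor qb_{ij}(\theta)\rfloor$. Each $b_{ij}$ is an increasing function of an affine form in $\theta$. The partition is thus generated by at most $n^2q$ half-spaces, and it has at most $(n^2q+1)^r$ cells.

Within a cell, each choice probability varies by at most $n/q$. An MNL ranking is generated by $n$ successive choices, so the law of the ranking varies by at most $n^3/q\le\eta^2/2$ in total variation. Hence $\mu$ is within $\eta^2/2$ of a mixture of $(n^2q+1)^r$ MNL models. Now apply Lemma 5 and the previous case with $h=1$.

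**Hidden Markov models.** Pad the chain with repetitions of its last state so that $L$ is a power of two. We generate the path from independent seeds. One seed is the pair $(X_0,X_L)$. For each dyadic interval $[a,b]$ with $b-a\ge2$ and each pair of states $(y,y')$, another seed has the law of $X_{(a+b)/2}$ given $X_a=y$ and $X_b=y'$. If this event has probability zero, the seed is arbitrary.

By the Markov property, filling in the midpoints recursively produces the correct law. We may take $M=Lm^2$. Each $X_t$ is found by adaptively reading at most $w=1+\log_2L$ seeds. The indicator of any event $\{X_t\in Y\}$ is therefore a $w$-conjunction, with one factor for each rejecting branch of this decision tree.

Let $Y_i$ be the set of states labeled $i$, and let $Y$ be the set of states with a label in $B\cup\{i\}$. Then
$$f_{i,B}=\sum_{t=0}^L\mathbb 1\{X_t\in Y_i\}\prod_{t'<t}\mathbb 1\{X_{t'}\notin Y\}+\mathbb 1\{i=\min(B\cup\{i\})\}\prod_{t=0}^L\mathbb 1\{X_t\notin Y\}.$$
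This is a sum of $L+2$ $w$-conjunctions. Apply Lemma 6 to each with accuracy $\eta/(L+2)$, and then apply Lemma 5(a).

**Circuit models.** Each choice indicator has a circuit of size at most $nM+1$ and depth at most $h+1$. By Lemma 9, it lies within $\eta$ of the polynomials of degree at most
$$t=\big(20\log_2(2(nM+1)/\eta^2)\big)^{h+1}.$$
These form a space of dimension at most $(M+1)^t$, and Lemma 5(a) applies. ∎

### C.3 Proof of Corollary 1

Substitute Theorem 2 into Theorem 1 with $\eta=\epsilon/(16n^3)$. For Markov chain choice models with expected walk length at most $L_0$, first stop each walk after $L=\lceil2L_0/\eta^2\rceil$ steps. By Markov's inequality, this changes the mixture by at most $\eta^2/2$ in total variation. The stopped walks are $(n,L)$-hidden Markov models. ∎

## Appendix D. Proof of Theorem 3

**Lemma 7.** *Let $\pi\sim\mu$ be defined on a probability space that also carries pairwise orthogonal, mean-zero variables $\psi_1,\dots,\psi_\ell$ with $|\psi_a|\le1$. Suppose that each $\psi_a$ has inner product greater than $4\epsilon$ with some choice indicator. Let $\mu_a$ be the law of $\pi$ after reweighting by the density $1+\psi_a/2$. If a learner succeeds on $\mu$ with $Q$ queries and is sound on every $\mu_a$, then $Q\ge\ell/n$.*

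*Proof.* The choice probabilities of $\mu_a$ satisfy
$$p_a(i\mid S)=p(i\mid S)+\tfrac12\langle\psi_a,f_{i,S}\rangle\ge\tfrac12p(i\mid S).$$
One of them differs from its value under $\mu$ by more than $2\epsilon$. No predictor is therefore $\epsilon$-accurate for both $\mu$ and $\mu_a$.

Fix a slate $S$. Bessel's inequality gives $\sum_a\langle\psi_a,f_{i,S}\rangle^2\le\|f_{i,S}\|^2=p(i\mid S)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\sum_{a=1}^\ell\mathrm{KL}\big(p(\cdot\mid S)\,\|\,p_a(\cdot\mid S)\big)\le\sum_{i\in S:\,p(i\mid S)>0}\ \sum_{a=1}^\ell\frac{\langle\psi_a,f_{i,S}\rangle^2}{2p(i\mid S)}\le\frac n2 .$$

Stop the learner after $Q$ queries, and let $\mathbb P$ and $\mathbb P_a$ be the laws of its transcript under $\mu$ and $\mu_a$. The chain rule gives $\sum_a\mathrm{KL}(\mathbb P\|\mathbb P_a)\le Qn/2$.

Consider the event that the learner has returned a predictor that is $\epsilon$-accurate for $\mu$. Its probability is at least $3/4$ under $\mathbb P$ and at most $1/4$ under $\mathbb P_a$. By data processing, $\mathrm{KL}(\mathbb P\|\mathbb P_a)\ge\frac12\log3>\frac12$. Hence $\ell/2\le Qn/2$. ∎

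**Proof of (a).** We construct $\psi_1,\psi_2,\dots$ in order. Let $V_a=\mathrm{span}(1,\psi_1,\dots,\psi_{a-1})$. As long as $a<D^{(1)}_\mu(4\epsilon)$, some choice indicator $f$ has $L^1$ distance greater than $4\epsilon$ from $V_a$. By $L^1$–$L^\infty$ duality, there is a function $\psi_a$ orthogonal to $V_a$ with $|\psi_a|\le1$ and $\langle\psi_a,f\rangle>4\epsilon$. Apply Lemma 7 with $\ell=D^{(1)}_\mu(4\epsilon)-1$.

**Proof of (b).** For $\vartheta\in[0,1]^{n-1}$, define a model $\mu^\vartheta$ as follows. Each item $j<n$ is marked independently with probability $\vartheta_j$. The ranking lists the marked items in index order, then item $n$, and then the unmarked items in index order.

This is an independent-utility model: take $u_n=0$, with $u_j=n-j$ if $j$ is marked and $u_j=-j$ otherwise. It is also a Markov chain choice model with no-purchase item $n$. Setting $\vartheta_n=1$, the walk moves from $a$ to $c>a$ with probability $\vartheta_c\prod_{a<j<c}(1-\vartheta_j)$, and the same formula with $a=0$ gives its initial distribution.

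Let $\mu$ be the model with all $\vartheta_j=1/2$. For each $R\subseteq[n-1]$ of size $d$, define
$$\psi_R=\prod_{j\in R}(2x_{nj}-1).$$
The $x_{nj}$, $j<n$, are independent fair bits. Hence the $\psi_R$ are orthonormal with mean zero, and $\langle\psi_R,f_{n,R}\rangle=2^{-d}>4\epsilon$.

Conditioning on the marks in $R$ shows that $(1+\psi_R/2)\mu$ is a mixture of $2^d\le k$ models of the form $\mu^\vartheta$. The learner is therefore sound on each of these mixtures. Lemma 7 applies with $\ell=\binom{n-1}d$. ∎

## Appendix E. Limitations

The polynomial in Theorem 1 has a large degree, and step 3 searches through $2^n$ slates. The bounds for independent-utility mixtures match when $k,1/\epsilon=n^{\Theta(1)}$. For constant $\epsilon$, our lower bound is only polynomial, and we do not prove it for mixtures of MNL models alone. For Markov chain mixtures with $k,1/\epsilon=n^{\Theta(1)}$ and polynomial walk length, a gap remains between $n^{\Omega(\log n)}$ and $n^{O(\log^2n)}$. Theorems 1 and 3(a) use different norms and accuracies, so together they are not an exact characterization.

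We do not prove a quasi-polynomial bound for all RUMs. The next proposition shows that such a bound would have a consequence in communication complexity. An *Arthur–Merlin protocol of cost $c$* for a function $G(a,y)\in\{0,1\}$ is a distribution over unions of $2^c$ rectangles whose indicator equals $G$ on each input with probability at least $2/3$.

**Proposition 2.** *If some learner succeeds on every RUM with $2^{n^{o(1)}}$ queries for $\epsilon=1/48$, then the inner product modulo two on $b$ bits has Arthur–Merlin cost $\omega(\log b)$.*

*Proof.* Take a protocol of cost $c$, and let $n=2^c+1$. By averaging, some union $\mathcal U=\bigcup_{j<n}A_j\times B_j$ agrees with the inner product on at least two thirds of all pairs $(a,y)$.

Draw $a$ uniformly, and rank item $j$ above item $n$ exactly when $a\in A_j$. For $S_y=\{j:y\in B_j\}$, we have $f_{n,S_y}=\mathbb 1\{(a,y)\notin\mathcal U\}$. Let $\psi_y=(-1)^{a\cdot y}$. The average of $\langle\psi_y,f_{n,S_y}\rangle$ over $y$ is at least $1/6$, and each term is at most one. At least $2^b/11$ values of $y$ therefore have $\langle\psi_y,f_{n,S_y}\rangle>1/12$.

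Discarding $y=0$ and applying Lemma 7 gives $2^{n^{o(1)}}\ge(2^b/11-1)/n$. Hence $b\le n^{o(1)}$, that is, $c=\omega(\log b)$. ∎

As far as we know, a superlogarithmic Arthur–Merlin lower bound for any explicit function is still open (see Göös et al., 2018).

## Appendix F. Additional Lemmas

Here $\hat F(I)$ denotes a Fourier coefficient of $F:\{\pm1\}^M\to\{0,1\}$ under the uniform distribution.

**Lemma 8 (Mansour, 1995).** *There is an absolute constant $c_0>0$ such that, if $F$ has a DNF or a CNF of width at most $w$, then $\sum_{|I|>t}\hat F(I)^2\le2e^{-c_0t/w}$ for all $t\ge0$.*

**Lemma 9 (Linial et al., 1993).** *If $F$ has an unbounded fan-in AND/OR circuit of size $s$ and depth $h$, then $\sum_{|I|>t}\hat F(I)^2\le2s\cdot2^{-t^{1/h}/20}$ for all $t\ge0$.*
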